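# On the Euclidean error of inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forcing term of an inexact Newton method controls the residual, and the resulting bound for the Euclidean error contains a condition number. Idema, Lahaye and Vuik observed that this factor does not show up in their experiments. We give conditions under which it disappears. The linear solver is GMRES, and the field of values of the Jacobian at the solution lies in a compact convex set that excludes the origin. No symmetry or normality is needed. The set determines the worst-case rate $\rho$ of GMRES and an explicit number $\sigma$. Near the solution and without oversolving, we bound the deviations of the ratio of error to residual from $\sigma$. Their squares, summed over all linear iterations, are bounded by a multiple of the number of Newton iterations plus the number of digits gained over the rate $\rho$. If GMRES converges linearly at the rate $\rho$ around its stopping points, the Euclidean error is reduced by the forcing term, up to a factor close to one. For discs we show that this fails at every faster rate.

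## 1 Introduction

An inexact Newton method for $F(x)=0$ solves each Jacobian system only up to a relative residual $\eta_i$, the forcing term. Idema, Lahaye and Vuik [8] proved that close to a solution $x^*$ such a step reduces the error by a factor $(1+\alpha)\eta_i$, with $\alpha$ small, in the norm $\|J(x^*)\,\cdot\,\|$. In their power flow experiments they tested the idealized relation

$$\|x_{i+1}-x^*\|<\eta_i\|x_i-x^*\| \tag{1}$$

in the Euclidean norm, and found good agreement as long as there was no oversolving. Their theorem does not account for this, because the change of norm can cost the condition number of $J(x^*)$. They also saw GMRES converge linearly, at about the same rate in every Newton iteration. That observation enters their theory as an assumption.

We ask whether the two observations are related: does linear convergence of GMRES force the Euclidean error to follow the residual? Suppose that the field of values of $J(x^*)$ lies in a compact convex set $\Omega$ with $0\notin\Omega$. We show that the answer is yes when the rate is the worst-case rate $\rho$ belonging to $\Omega$. The ratio of error to residual is then close to a number that depends on $\Omega$ alone. If the rate $\rho$ is attained only on average, both observations still hold at most linear iterations. The reason is that a Hessenberg matrix on which GMRES is nearly as slow as $\Omega$ permits must be close to one particular Toeplitz matrix.

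Section 2 describes the method and the earlier work. Section 3 contains the convergence theory. Section 4 gives a non-linear problem that attains the rate $\rho$, and a counterexample for faster rates. Section 5 treats the choice of forcing terms and the stopping criterion, and Section 6 concludes.

## 2 Inexact Newton Method

Let $F$ act on $\mathbb R^n$ with the Euclidean norm, or on a real Hilbert space, and let $J$ be its Jacobian. A fixed preconditioner is regarded as part of $F$. Arithmetic is exact.

**Algorithm 1** Newton-GMRES. Given $x_0$, repeat for $i=0,1,\dots$

1. Choose a forcing term $\eta_i\in(0,1)$.
2. Apply GMRES [12] to $J(x_i)s=-F(x_i)$, starting from zero. Call the iterates $s_i^k$ and the residuals $r_i^k=F(x_i)+J(x_i)s_i^k$.
3. Let $K_i$ be the first $k$ with $\|r_i^k\|\le\eta_i\|F(x_i)\|$, and put $x_{i+1}=x_i+s_i^{K_i}$.

We write $x_i^k=x_i+s_i^k$, $f_i=\|F(x_i)\|$ and $N_i=K_0+\dots+K_{i-1}$. Only indices with $f_i>0$ are considered.

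The local theory in the weighted norm is due to Dembo, Eisenstat and Steihaug [4]. Results in an unweighted norm, such as those of Morini [10], involve the product of the forcing term and a condition number. To remove that factor one needs information on the matrix, since any non-increasing GMRES residual curve can occur with any non-zero eigenvalues [7].

More is known for symmetric linear systems. For the conjugate gradient method on large Wishart matrices, both errors and residuals follow deterministic laws [3]. The limiting residual directions of restarted methods with a fixed restart length are treated in [2]. Neither result covers non-normal matrices or the Newton process.

### 2.1 The Field of Values

The field of values $W(A)$ is the set of numbers $y^*Ay$ with $y$ a complex unit vector. Let $\Omega\subset\mathbb C$ be compact and convex, with more than one point and with $\mu=\operatorname{dist}(0,\Omega)>0$. If $W(A)\subset\Omega$, then $\|A^{-1}\|\le1/\mu$. Let

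$$\Psi(w)=cw+c_0+c_1w^{-1}+\cdots,\qquad c>0,$$

map $|w|>1$ conformally onto the complement of $\Omega$. Put $c_{-1}=c$ and $c_d=0$ for $d<-1$. Define $w_0$ by $\Psi(w_0)=0$, and let $\rho=1/|w_0|$.

We use the following classical facts [11]. For $R>1$ the image of $|w|=R$ bounds a convex set $\Omega_R$ with outward normal $w\Psi'(w)$. Hence

$$\operatorname{Re}\frac{\Psi(w)-z}{w\Psi'(w)}>0\qquad(z\in\Omega,\ |w|>1). \tag{2}$$

The boundary of $\Omega_R$ is at distance at least $c(R-1)^2/R$ from $\Omega$. Further,

$$c(1-|w|^{-2})\le|\Psi'(w)|\le c(1+|w|^{-2}). \tag{3}$$

In particular $\Psi$ has a Lipschitz extension to the unit circle, with values in $\Omega$.

The use of $\Psi$ for iterative methods is discussed by Eiermann [5]. Beckermann [1] proved that, for $W(A)\subset\Omega$, the Faber polynomials $\Phi_l$ of degree $l$ in the expansion

$$w\Psi'(w)(\Psi(w)-A)^{-1}=\sum_{l\ge0}\Phi_l(A)w^{-l} \tag{4}$$

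satisfy $\|\Phi_l(A)\|\le2$. The case $l=1$ reads $\|A-c_0\|\le2c$. He deduced that $k$ steps of GMRES reduce any residual by at least the factor $(2+\rho)\rho^k$. Applied to an intermediate residual, this gives

$$\|r_k\|\le3\rho^{k-l}\|r_l\|\qquad(0\le l\le k). \tag{5}$$

The rate $\rho$ cannot be improved. The infinite Toeplitz matrix $T=(c_{l-n})_{n,l\ge0}$ has $W(T)\subset\Omega$, and it maps $x^*=(w_0^{-n})_{n\ge0}$ to a multiple of the first unit vector. The $k$-th GMRES iterate for this system vanishes beyond its first $k$ entries, so its error is at least $\rho^k\|x^*\|$.

On the unit circle, with normalized arc length, define

$$\varphi(w)=\sqrt{1-\rho^2}\sum_{d\ge0}(\bar w_0w)^{-d},\qquad \psi=\frac{\varphi}{\Psi}=\sum_{d\in\mathbb Z}\psi_dw^d,\qquad \sigma=\|\psi\|_{L^2}.$$

Since $|\varphi|^2$ is the Poisson kernel at $w_0$, the number $\sigma^2$ is the mean of $|z|^{-2}$ with respect to harmonic measure on $\partial\Omega$, seen from the origin. For example,

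$$\sigma^2=\frac{1+\rho^2}{(1-\rho^2)^2}\quad\text{for }\Omega=\{|z-1|\le\rho\},\qquad \sigma^2=\frac{3a^2+2ab+3b^2}{8a^2b^2}\quad\text{for }\Omega=[a,b].$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $c$, $\rho$ and $\mu$, and remain bounded when these vary slightly. They do not depend on the dimension. As $\psi$ is Lipschitz, we have $\sum_d|d||\psi_d|^2\le C$.

## 3 Convergence Theory

### 3.1 The Hessenberg Matrix

Let $H=(H_{nl})_{n,l=0}^k$ be a matrix such that:

- $H_{nl}=0$ for $n>l+1$,
- the entries $h_l=H_{l+1,l}$ are positive,
- $W(H)\subset\Omega$.

Let $H(w)$ have the entries $H_{nl}w^{n-l}$, and put

$$X(w)=\frac{\Psi(w)I-H(w)}{w\Psi'(w)}.$$

Because $H$ is Hessenberg, $X$ is analytic for $1<|w|\le\infty$. The matrix $X(\infty)$ is bidiagonal, with ones on the diagonal and $-h_l/c$ below it. For $y\in\mathbb C^{k+1}$ define

$$\Delta(y)^2=\sum_{n=0}^k\ \sum_{l\ge n-1}|H_{nl}y_l-c_{l-n}y_n|^2,$$

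where $y_l$ and $H_{nl}y_l$ are read as zero for $l\notin\{0,\dots,k\}$.

**Lemma 3.1.** *For $1<|w|\le\infty$ the Hermitian part of $X=X(w)$ is positive semidefinite, and*

$$\Delta(y)^2\le36c^2\,\frac{1+|w|^{-1}}{1-|w|^{-1}}\,\bigl(\operatorname{Re}y^*Xy+\|Xy\|\,\|X^*y\|\bigr). \tag{6}$$

*Proof.* For $|w|=1$ the matrix $H(w)$ is unitarily similar to $H$. Hence, by (2), for a unit vector $y$ and $R>1$ the function

$$\frac{\Psi(Rw)-y^*H(w)y}{Rw\Psi'(Rw)}$$

has positive real part on the unit circle. It is analytic for $1\le|w|\le\infty$, so its real part is positive there too. Letting $R\downarrow1$ proves the first claim.

It follows that $\|(I+X)^{-1}\|\le1$, and that $U=X(I+X)^{-1}$ is analytic. With $z=(I+X)^{-1}y$ we have $Uy=Xz$ and $y=z+Xz$. Therefore

$$\operatorname{Re}y^*Uy=\operatorname{Re}z^*Xz+\|Xz\|^2\ge\|Uy\|^2.$$

The left side is harmonic in $w$. So the mean of $\|Uy\|^2$ over any circle $|w|=R>1$ is at most $\operatorname{Re}y^*U(\infty)y$.

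Next, $X=(I+X)U$ gives

$$(\Psi(w)I-H(w))y=\bigl(w\Psi'(w)I+\Psi(w)I-H(w)\bigr)U(w)y.$$

As $|w|\downarrow1$, each of $|w\Psi'(w)|$, $|\Psi(w)-c_0|$ and $\|H(w)-c_0\|$ is at most $2c+o(1)$, uniformly in the argument of $w$. Component $n$ of the left side is $\sum_l(c_{l-n}y_n-H_{nl}y_l)w^{n-l}$. Parseval's identity thus yields

$$\Delta(y)^2\le36c^2\operatorname{Re}y^*U(\infty)y.$$

Harnack's inequality bounds the value of the non-negative harmonic function $\operatorname{Re}y^*Uy$ at $\infty$ by its value at $w$, times the fraction in (6). The identity $U=X-X(I+X)^{-1}X$ completes the proof. □

Inequality (2) is also the basis of Beckermann's bound. The additional step here is to continue it analytically together with the diagonal similarity.

**Theorem 3.1.** *Let $H$ be as above, let $T_k=(c_{l-n})_{n,l=0}^k$, and put $G=\sum_{l<k}\log(c/h_l)$. Then, in the Frobenius norm,*

$$\|H-T_k\|_F^2\le\Delta(\mathbf 1)^2\le36c^2(5+4G), \tag{7}$$

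*where $\mathbf 1$ is the vector of ones.*

*Proof.* The first inequality is immediate. Put $t_l=h_l/c$ and $S=\sum_l(t_l-1-\log t_l)$. Since $\|H-c_0\|\le2c$ we have $0<t_l\le2$, and on this range $(1-t)^2\le4(t-1-\log t)$. For $X=X(\infty)$ we find

$$0\le\mathbf 1^*X\mathbf 1=1+\sum_l(1-t_l)=1+G-S,$$

$$\|X\mathbf 1\|^2=\|X^*\mathbf 1\|^2=1+\sum_l(1-t_l)^2\le1+4S.$$

The first line gives $S\le1+G$. The bracket in (6) is therefore at most $2+G+3S\le5+4G$. □

If $\Omega$ is a real interval, then $H$ is a Jacobi matrix. In that case (7) is a finite form of known consequences of Szegő's theorem; see Killip and Simon [9] and Simon [15]. Toeplitz limits are also known for the Hessenberg matrices of polynomials orthogonal with respect to certain measures in the plane [13, 14]. Theorem 3.1 needs no underlying measure, and its constant is the same for all convex sets. We have not found it in the literature.

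### 3.2 The Linear Solver

Let $W(A)\subset\Omega$, and let $r_0,\dots,r_k$ be GMRES residuals for $A$ with $r_k\ne0$. Up to sign, the error of iterate $j$ is $A^{-1}r_j$. In the proofs we scale to $\|r_0\|=1$.

Let $v_l=p_l(A)r_0$, $0\le l\le k$, be the orthonormal Arnoldi vectors. The matrix $H_{nl}=v_n^*Av_l$ meets the conditions of Section 3.1. We use the standard identities

$$r_j=\|r_j\|^2\sum_{l\le j}\overline{p_l(0)}\,v_l,\qquad \|r_j\|^{-2}=\sum_{l\le j}|p_l(0)|^2,\qquad \sum_np_n(0)H_{nl}=0\quad(l<k). \tag{8}$$

Given $y\in\mathbb C^{k+1}$, define an operator $V$ on $L^2$ of the unit circle by $Vw^l=y_lv_l$ for $0\le l\le k$, and $Vw^l=0$ otherwise. Put $Eg=AVg-V(\Psi g)$. The coefficient of $v_n$ in $Ew^l$ is $H_{nl}y_l-c_{l-n}y_n$. Only $Ew^k$ can have a component outside the span of the $v_n$. Thus the Hilbert-Schmidt norm satisfies

$$\|E\|_{HS}^2\le\Delta(y)^2+4c^2|y_k|^2. \tag{9}$$

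From $\varphi=\Psi\psi$ we also get

$$A^{-1}V(w^j\varphi)=V(w^j\psi)-A^{-1}E(w^j\psi),\qquad \|V(w^j\psi)\|^2=\sum_d|y_{j+d}|^2|\psi_d|^2. \tag{10}$$

**Theorem 3.2.** *Let $W(A)\subset\Omega$ and $r_k\ne0$, and put $\Gamma=\log(\rho^k\|r_0\|/\|r_k\|)$. Then*

$$\sum_{j=0}^{k}\left(\frac{\|A^{-1}r_j\|}{\|r_j\|}-\sigma\right)^2+\sum_{j=0}^{k-1}\left(\frac{\|r_{j+1}\|}{\|r_j\|}-\rho\right)^2\le C(2+\Gamma). \tag{11}$$

*Proof.* We may assume $k\ge1$. Write $\Lambda=2+\Gamma$, which exceeds $0.9$ by (5).

First we show that $G\le C\Lambda$. Let $H'$ be the leading $k\times k$ block of $H$. Then $p_k(z)=\det(z-H')/(h_0\cdots h_{k-1})$ has its zeros in $\Omega$. So

$$u(w)=\log|w^{-k}p_k(\Psi(w))|$$

is harmonic for $1<|w|\le\infty$. We have $u(\infty)=G$, and $u(w_0)\le\Gamma$ by (8).

The lower left entry of $(z-H')^{-1}$ is $1/(h_{k-1}p_k(z))$, and that of $\Phi_l(H')$ vanishes for $l<k-1$. Hence (4) gives

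$$\frac1{|p_k(\Psi(w))|}\le\frac{4c\,|w|^{1-k}}{(|w|-1)|\Psi'(w)|}.$$

By (3), $u\ge-C$ for $|w|\ge\rho^{-1/2}$. Harnack's inequality for $u+C$ in this region yields $G\le C\Lambda$.

Now take $y=\mathbf 1$. By (7) and (9), both $\|H-T_k\|_F^2$ and $\|E\|_{HS}^2$ are at most $C\Lambda$. We compare $r_j$ with

$$g_j=V(w^j\varphi)=\sqrt{1-\rho^2}\sum_{l=0}^j\bar w_0^{\,l-j}v_l.$$

For $l<j$ we have

$$g_j^*Av_l=\sqrt{1-\rho^2}\,w_0^{\,l-j}b_l,\qquad b_l=\sum_{n=0}^{l+1}H_{nl}w_0^{\,n-l}.$$

The sum of $c_{l-n}w_0^{\,n-l}$ over all integers $n\le l+1$ is $\Psi(w_0)=0$. Subtracting it and using the Cauchy-Schwarz inequality gives

$$|b_l|^2\le C\sum_{n=0}^{l+1}|H_{nl}-c_{l-n}|^2+C\rho^{2l},\qquad\text{so that}\qquad\sum_{l<k}|b_l|^2\le C\Lambda.$$

The span of $v_0,\dots,v_j$ is the orthogonal sum of the line through $r_j$ and the span of $Av_0,\dots,Av_{j-1}$. The projection of $g_j$ on the latter has squared norm at most $\mu^{-2}\sum_{l<j}\rho^{2(j-l)}|b_l|^2$. Also $\|g_j\|^2=1-\rho^{2j+2}$. Hence there are multiples $\hat r_j$ of $r_j$, of norm one, with

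$$\sum_{j=0}^k\|\hat r_j-g_j\|^2\le C\Lambda. \tag{12}$$

GMRES residuals satisfy $r_j^*r_{j+1}=\|r_{j+1}\|^2$, so $\|r_{j+1}\|/\|r_j\|=|\hat r_j^*\hat r_{j+1}|$. Since $|g_j^*g_{j+1}|=\rho(1-\rho^{2j+2})$, inequality (12) bounds the second sum in (11).

For the first sum, note that

$$\sum_j\|E(w^j\psi)\|^2\le\|\psi\|_\infty^2\|E\|_{HS}^2\le C\Lambda,$$

and, by the second identity in (10),

$$\sum_{j=0}^k\bigl(\sigma-\|V(w^j\psi)\|\bigr)^2\le\sum_{j=0}^k\bigl(\sigma^2-\|V(w^j\psi)\|^2\bigr)\le\sum_d|d||\psi_d|^2\le C.$$

The first identity in (10) now gives $\sum_j(\|A^{-1}g_j\|-\sigma)^2\le C\Lambda$. By (12) we may replace $g_j$ by $\hat r_j$. □

The number $\Gamma$ measures how far GMRES is ahead of the rate $\rho$. Theorem 3.2 shows that at most $C(2+\Gamma)/\alpha^2$ iterations deviate by more than $\alpha$ from either $\sigma$ or $\rho$. It does not say which iterations these are. The next theorem shows that they cannot lie in the middle of a long stretch of convergence at the rate $\rho$, whatever happened before that stretch.

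**Theorem 3.3.** *Let $W(A)\subset\Omega$, $0\le\delta\le\frac12$ and $2\le m\le j$. Suppose that $r_j\neq0$ and*

$$\left|\frac{\|r_l\|}{\rho^{\,l-j}\|r_j\|}-1\right|\le\delta\qquad\text{for }|l-j|\le m. \tag{13}$$

*Then*

$$\left|\frac{\|A^{-1}r_j\|}{\|r_j\|}-\sigma\right|\le C\sqrt{\delta+1/m}.$$

*Proof.* Take $k=j+m$ and put

$$\xi_l=\frac{\|r_j\|}{\sqrt{1-\rho^2}}\,\overline{p_l(0)}\,\bar w_0^{\,j-l},\qquad \chi_l=\max\Bigl(0,1-\frac{|l-j|}{m}\Bigr),\qquad y_l=\chi_l\xi_l.$$

Since $|p_l(0)|^2=\|r_l\|^{-2}-\|r_{l-1}\|^{-2}$, condition (13) gives $|\xi_l|^2=1+O(\delta)$ for $j-m<l\le k$. For $l\le j$, the bound $|p_l(0)|\le1/\|r_l\|$ and (5) give $|\xi_l|\le C$. For every integer $d$ the cutoff satisfies

$$\sum_{n\in\mathbb Z}|\chi_n-\chi_{n+d}|\le2|d|,\qquad \sum_{n\in\mathbb Z}(\chi_n-\chi_{n+d})\chi_n=\frac12\sum_{n\in\mathbb Z}(\chi_n-\chi_{n+d})^2\le\frac{d^2}m. \tag{14}$$

We apply Lemma 3.1 at $w_0$. The matrix $X=X(w_0)$ has the entries $\beta H_{nl}w_0^{\,n-l}$, where $\beta=-1/(w_0\Psi'(w_0))$. So $|X_{nl}|\le C\rho^{\,l-n}$ and $\|X\|\le C$. By the last identity in (8), and because $\chi_k=0$,

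$$(y^*X)_l=\sum_n(\chi_n-\chi_l)\bar\xi_nX_{nl}\qquad(0\le l\le k). \tag{15}$$

Estimating each diagonal with (14) gives $\|X^*y\|\le Cm^{-1/2}$.

Put $e=\operatorname{Re}y^*Xy$ and $\Delta=\Delta(y)$. As $X+X^*$ is positive semidefinite and bounded, $\|(X+X^*)y\|\le C\sqrt e$. Thus $\|Xy\|\le C(\sqrt e+m^{-1/2})$, and (6) yields

$$\Delta^2\le C(e+1/m). \tag{16}$$

Conversely we can bound $e$ in terms of $\Delta$. By (15),

$$y^*Xy=\beta\sum_{n=0}^k\ \sum_{l\ge n-1}(\chi_n-\chi_l)\bar\xi_nw_0^{\,n-l}H_{nl}y_l.$$

Replace $H_{nl}y_l$ by $c_{l-n}y_n$. By the Cauchy-Schwarz inequality and (14), this changes the sum by at most $C\Delta m^{-1/2}$. What remains is

$$\beta\sum_{d\ge-1}c_dw_0^{-d}\sum_n(\chi_n-\chi_{n+d})\chi_n|\xi_n|^2,$$

which is $O(\delta+1/m)$ by (14). Hence $e\le C(\delta+1/m+\Delta m^{-1/2})$. Together with (16) this gives $\Delta^2\le C(\delta+1/m)$.

Finally, (8) shows that

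$$\frac{r_j}{\|r_j\|}=\sqrt{1-\rho^2}\sum_{l\le j}\bar w_0^{\,l-j}\xi_lv_l=V(w^j\varphi)+O(1/m).$$

In (10) we have $\|E\|\le\Delta$ by (9), and $\|V(w^j\psi)\|^2=\sigma^2+O(\delta+1/m)$. The claim follows. □

### 3.3 The Newton Iteration

We now apply Algorithm 1 to a problem where:

- $F(x^*)=0$, and $J$ is Lipschitz continuous in a neighborhood of $x^*$,
- $W(J(x^*))\subset\Omega$.

We fix $\bar\eta<1$, and consider starting points and forcing terms with

$$\|x_0-x^*\|<\varepsilon,\qquad \gamma f_i\le\eta_i\le\bar\eta. \tag{17}$$

The lower bound, with $\gamma\ge1$, excludes oversolving but allows quadratic convergence. From here on constants may also depend on $\bar\eta$, the neighborhood and the Lipschitz constant.

Near $x^*$ the quantities $\|x-x^*\|$ and $\|F(x)\|$ are comparable, and $\|s_i^k\|\le Cf_i$. Taylor's theorem gives

$$F(x_i^k)=r_i^k+O(f_i^2),\qquad x_i^k-x^*=J(x_i)^{-1}r_i^k+O(f_i^2). \tag{18}$$

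In particular $f_{i+1}\le(\eta_i+Cf_i)f_i$. So for small $\varepsilon$ the iterates stay near $x^*$ and converge to it.

The set $W(J(x_i))$ lies within distance $Cf_i$ of $\Omega$, and hence in $\Omega_R$ with $R=1+C\sqrt{f_i}$. The conformal map for $\Omega_R$ is $\Psi(Rw)$. Passing to $\Omega_R$ therefore replaces $\rho$ by $R\rho$ and changes $\sigma$ by $O(R-1)$.

Write $\ell_i=\log(1/f_i)$. From $f_i\le\eta_i<3(R\rho)^{K_i-1}$ we get $K_i\le C_0\ell_i$ for a constant $C_0$. For small $\varepsilon$, every $k\le C_0\ell_i$ satisfies $R^k\le4/3$ and $k(R-1)^2\le1$. For such $k$, inequalities (5) and (11) for $\Omega_R$ give

$$\|r_i^k\|\le4\rho^{k-l}\|r_i^l\|\qquad(l\le k) \tag{19}$$

and, if $r_i^k\ne0$,

$$\sum_{l\le k}\left(\frac{\|J(x_i)^{-1}r_i^l\|}{\|r_i^l\|}-\sigma\right)^2+\sum_{l<k}\left(\frac{\|r_i^{l+1}\|}{\|r_i^l\|}-\rho\right)^2\le C\bigl(2+\Gamma_i(k)\bigr), \tag{20}$$

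where $\Gamma_i(k)=\log(\rho^kf_i/\|r_i^k\|)$.

**Theorem 3.4.** *Under the assumptions of this subsection there are $\gamma$, $\varepsilon$ and $C$ such that (17) implies, for every $i$,*

$$\sum_{j<i}\sum_{k<K_j}\left[\left(\frac{\|x_j^k-x^*\|}{\|F(x_j^k)\|}-\sigma\right)^2+\left(\frac{\|r_j^{k+1}\|}{\|r_j^k\|}-\rho\right)^2\right]\le C\left(i+\log^+\frac{\rho^{N_i}f_0}{f_i}\right). \tag{21}$$

*Proof.* By the stopping rule $\|r_j^{K_j-1}\|>\eta_jf_j\ge\gamma f_j^2$. With (19) this gives

$$f_j^2/\|r_j^k\|\le(4/\gamma)\rho^{K_j-1-k}\qquad(k<K_j).$$

For large $\gamma$, equation (18) then shows that $\|x_j^k-x^*\|/\|F(x_j^k)\|$ differs from $\|J(x_j)^{-1}r_j^k\|/\|r_j^k\|$ by at most $C\rho^{K_j-1-k}$. The squares of these differences have a bounded sum. The last residual ratio contributes at most $1$. By (20), the inner sum in (21) is thus at most $C(2+\Gamma_j(K_j-1))$.

For large $\gamma$ we also have $f_{j+1}\le2\eta_jf_j<2\|r_j^{K_j-1}\|$. Therefore

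$$\Gamma_j(K_j-1)\le\log\frac{\rho^{K_j}f_j}{f_{j+1}}+\log\frac2\rho.$$

Summing over $j<i$ proves (21). □

Theorem 3.4 makes no assumption on the speed of convergence. If $\eta_i\to0$ and $f_i^{1/N_i}\to\rho$, then $i=o(N_i)$, and the right side of (21) is $o(N_i)$. So outside a vanishing fraction of the linear iterations, each iteration reduces the residual by about $\rho$, and the error is about $\sigma$ times the residual.

Limits of this kind can occur only in infinite dimension, where GMRES need not terminate. Inequality (21) itself, like the next theorem, applies equally to finite systems.

Call Newton iteration $i$ *$(\delta,m)$-steady* if $K_i\ge m$ and the residuals $r_i^l$ satisfy (13) with $j=K_i$. This refers to $m$ iterations of GMRES beyond the stopping point, which need not be carried out. It is the linear convergence assumption of [8, Section 3.1] with the rate $\rho$, imposed only near the stopping point.

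**Theorem 3.5.** *Under the assumptions of this subsection, let $0<\alpha<1$. There are $\delta>0$, $m$, $\gamma$ and $\varepsilon$ with the following property. If (17) holds and Newton iterations $i-1$ and $i$ are $(\delta,m)$-steady, then*

$$(1-\alpha)\rho\,\eta_i\|x_i-x^*\|<\|x_{i+1}-x^*\|<(1+\alpha)\eta_i\|x_i-x^*\|. \tag{22}$$

*Proof.* In a steady iteration the stopping rule and (13) give

$$\frac{\rho\,\eta_if_i}{1+\delta}<\|r_i^{K_i}\|\le\eta_if_i. \tag{23}$$

Fix $0<\delta\le\frac14$ and $m\ge2$. For small $\varepsilon$, condition (13) also holds with $R\rho$ and $2\delta$ in place of $\rho$ and $\delta$. Theorem 3.3 for $\Omega_R$, together with (18) and (23), shows that both

$$\frac{\|x_{i+1}-x^*\|}{\sigma\|r_i^{K_i}\|}\qquad\text{and}\qquad\frac{f_{i+1}}{\|r_i^{K_i}\|} \tag{24}$$

are $1+O(\sqrt{\delta+1/m}+1/\gamma+\sqrt\varepsilon)$. The same statement for iteration $i-1$ shows that $\|x_i-x^*\|/(\sigma f_i)$ is of this form too. Choose first $\delta$ and $m$, then $\gamma$ and $\varepsilon$, and use (23). □

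This is relation (1), up to the factor $1+\alpha$ and with a lower bound of the same order. The conditioning of the problem affects how long and how accurate the steady stretch must be, but not the upper bound in (22).

## 4 Examples

The first example is a lossless transmission line with a linear load at each node. For $x=(u_1,u_2,\dots)\in\ell^2$ and $a>0$, let

$$F(x)_n=au_n+\sin(u_n-u_{n-1})+\sin(u_n-u_{n+1}),\qquad n\ge1, \tag{25}$$

where $u_0=\tau\ne0$ is prescribed. The Jacobian is symmetric, tridiagonal and Lipschitz, uniformly in $\tau$. For small $\tau$ there is a solution $x^*$ of norm $O(|\tau|)$, and $W(J(x^*))\subset\Omega=[a,a+4]$. Here $\rho+1/\rho=2+a$. For small $\tau$ the starting point $x_0=0$ satisfies (17).

The solution obeys the linear recurrence

$$au_n+t_n(u_n-u_{n-1})+t_{n+1}(u_n-u_{n+1})=0,$$

where $t_n>0$ is the value of $(\sin z)/z$ at $u_n-u_{n-1}$. Since $x^*\in\ell^2$, we have $\sum_n|1-t_n|<\infty$. A summable perturbation of a constant recurrence with characteristic roots $\rho$ and $1/\rho$ has a basis of solutions asymptotic to $\rho^n$ and $\rho^{-n}$ [6, Chapter 8]. Thus $u_n/\rho^n$ has a non-zero limit.

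By induction, $x_i$ vanishes beyond its first $N_i$ entries. So $f_i/\rho^{N_i}$ is bounded below by a positive constant, for all forcing terms satisfying (17). The left side of (21) is therefore at most a multiple of $i$. With $\eta_i=\gamma f_i$ the method converges quadratically. The lower bound on $f_i$ then gives $i=O(\log N_i)$. For each fixed $\alpha$, only $O(\log N_i)$ of the first $N_i$ linear iterations deviate from $\sigma$ or $\rho$ by more than $\alpha$.

The second example shows that the rate in Theorem 3.5 matters. Let $\Omega$ be the disc $|z-1|\le\rho$, and take any $q\in(0,\rho)$. Choose unit vectors $g_0,g_1,\dots$ with $g_j^*g_l=q^{|j-l|}$. They form a Riesz basis of their closed span. On that space define

$$Ag_j=d_j(g_j-qg_{j+1}),\qquad d_j\in\{1,1+\nu\}.$$

For $\nu=0$ we have $\|A-I\|=q$. So $W(A)\subset\Omega$ for some fixed $\nu>0$ and every choice of the $d_j$.

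Start GMRES from the residual $g_j$. After $k$ steps, the image under $A$ of the Krylov space is spanned by $g_l-qg_{l+1}$ for $j\le l<j+k$. This image contains $g_j-q^kg_{j+k}$ and is orthogonal to $g_{j+k}$. The residual is therefore $q^kg_{j+k}$.

Now let $F(x)=Ax$, let $F(x_0)$ be a small multiple of $g_0$, and take $\eta_i=q^{i+1}$. Then (17) holds with $\bar\eta=q$, and GMRES converges exactly linearly at the rate $q$ in every Newton iteration, with $K_i=i+1$. Put $d_l=1+\nu$ if $N_i\le l<N_{i+1}$ with $i$ even, and $d_l=1$ otherwise. From $A^{-1}g_j=\sum_{l\ge j}q^{l-j}g_l/d_l$ we obtain

$$\frac{\|x_{i+1}-x^*\|}{\eta_i\|x_i-x^*\|}\to1+\nu\qquad(i\to\infty,\ i\text{ even}).$$

So (22) fails infinitely often when $\alpha<\nu$.

## 5 Applications

### 5.1 Forcing Terms

Theorem 3.4 allows a few exceptional linear iterations, and a given sequence of forcing terms might stop GMRES at exactly those. Random forcing terms avoid this, without any steadiness assumption.

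**Corollary 5.1.** *Let the problem be as in Section 3.3. Take $\eta_i=f_i^{\theta_i}$, with the $\theta_i$ independent and uniformly distributed on $[\theta',\theta'']$, where $0<\theta'<\theta''<1$. For $x_0$ close enough to $x^*$, the following holds with probability one. If $f_i\ge\rho^{N_i}e^{-\sqrt{N_i}}$ for all large $i$, then*

$$\frac{\|x_i-x^*\|}{\|F(x_i)\|}\to\sigma\qquad\text{and}\qquad\limsup_{i\to\infty}\frac{\|x_{i+1}-x^*\|}{\eta_i\|x_i-x^*\|}\le1.$$

*Proof.* Constants may now depend on $\theta'$ and $\theta''$. Close to $x^*$ condition (17) holds, and $\ell_{i+1}\ge(1+\theta'/2)\ell_i$. Hence $N_{i+1}\le C\ell_i$ and $i\le C\sqrt{\ell_i}$.

By (19) we have $\eta_i<4\rho^{K_i-1}$. With (18) this gives $f_{i+1}\le5\rho^{K_i}f_i$, so that $f_i\le5^i\rho^{N_i}$. The assumed lower bound then yields, for large $i$,

$$f_{i+1}\ge\rho^{K_i}f_ie^{-C\sqrt{\ell_i}}\ge\tfrac{\rho}{4}f_i^{1+\theta''}e^{-C\sqrt{\ell_i}}.$$

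Thus $f_i^2/f_{i+1}\to0$, and $\Gamma_i(K_i)\le\ell_i^{2/3}$ for large $i$.

Fix $\alpha\in(0,1)$. Given $x_i$, let $k^*$ be the largest $k\le C_0\ell_i$ with $r_i^k\neq0$ and $\Gamma_i(k)\le\ell_i^{2/3}$. Call $k\in\{1,\dots,k^*\}$ bad if $\|J(x_i)^{-1}r_i^k\|/\|r_i^k\|$ differs from $\sigma$ by more than $\alpha$. By (20) the number $B$ of bad indices is at most $C\alpha^{-2}\ell_i^{2/3}$.

The other indices form at most $B+1$ runs. Along each run $\Gamma_i$ decreases by at most $\log4$, by (19). Hence

$$\sum_{k\text{ bad}}\log\frac{\|r_i^{k-1}\|}{\|r_i^k\|}\le\Gamma_i(k^*)+(B+1)\log4+B\log\frac1\rho\le C\alpha^{-2}\ell_i^{2/3}.$$

We have $K_i=k$ exactly when $\theta_i\ell_i$ lies in an interval of length $\log(\|r_i^{k-1}\|/\|r_i^k\|)$. So, given $x_i$, the probability that $K_i$ is bad is at most $C\alpha^{-2}\ell_i^{-1/3}\le C\alpha^{-2}(1+\theta'/2)^{-i/3}$. By the Borel-Cantelli lemma, almost surely only finitely many $K_i$ are bad.

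Under the assumed lower bound, $K_i\le k^*$ for large $i$. Let $\alpha$ run through a sequence tending to zero. The first claim then follows from (18), and the second from $f_{i+1}\le(\eta_i+Cf_i)f_i$. □

For problem (25), with small $\tau$ and $x_0=0$, the lower bound on $f_i$ always holds. With these forcing terms, relation (1) therefore holds there almost surely, up to a factor that tends to one.

### 5.2 Stopping Criterion

By (24), after a steady Newton iteration the number $\sigma\|F(x_{i+1})\|$ estimates the Euclidean error from both sides. It can be computed from $\Omega$, at no cost in linear iterations. To reach an error of about $\epsilon$ in such a step, the forcing term need not be smaller than $\epsilon/(\sigma\|F(x_i)\|)$. This is the counterpart for the error of the residual safeguard in [8, Section 5.1].

## 6 Conclusions

We studied Newton-GMRES near a solution, without oversolving, when the field of values of the Jacobian lies in a compact convex set that excludes the origin. Convergence at the worst-case rate of that set forces the Hessenberg matrix to be nearly Toeplitz, and this fixes the ratio of error to residual.

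If the rate is attained around the stopping points of GMRES, the Euclidean error follows the forcing terms. If it is attained on average, the ratio is fixed at most linear iterations. If it is attained up to a factor $e^{-\sqrt{N_i}}$ and the forcing terms are randomized, the ratio converges almost surely along the Newton iterates.

Linear convergence at a faster rate is not sufficient, as the example on discs shows. We have not checked whether the power flow problem of [8] converges at the rate of its field of values, so the theory gives a mechanism for their observation without settling that particular case.
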